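# Uniform-cost reverse selective obnoxious center location problems on minor-closed graph classes

Claude

*Autonomous unpublished manuscript*

**Abstract** The integer reverse selective obnoxious center location problem with uniform costs can be solved in linear time on trees. We determine on which minor-closed graph classes it is $\mathcal{NP}$-hard, assuming the Exponential Time Hypothesis (ETH). Edge lengths are arbitrary positive rationals, and parallel edges are allowed. If the class contains all ladders, the problem is $\mathcal{NP}$-hard. Otherwise it can be solved exactly in time $2^{2^{\mathcal O((\log |E|)^{1-\delta})}}$ times a polynomial in the input size, where $\delta>0$ depends on the class. Under ETH, $\delta$ cannot be chosen independently of the class, and there are classes on which the problem is neither polynomially solvable nor $\mathcal{NP}$-hard. The same results hold for the uniform sum-type Hamming distance and for the most vital edges problem for shortest paths.

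**Keywords** Obnoxious center location · Reverse optimization · Most vital edges · Graph minors · Time complexity

**Mathematics Subject Classification** 90B80 · 90C27 · 90C35 · 05C83 · 68Q25

## 1 Introduction

Landfills and chemical plants should lie far from the people they affect. The obnoxious center problem therefore places a facility so as to maximize its distance to the nearest customer. Once the facility has been built, often only the surrounding network can be changed. An *inverse* problem then asks for the cheapest change that makes the present site optimal, and a *reverse* problem asks for the best change that a budget can buy.

Berman et al. (1994) proved the reverse 1-center problem $\mathcal{NP}$-hard, and Zhang et al. (2000) solved it on trees. For obnoxious centers, Alizadeh and Burkard (2013) treated the inverse problem, and Alizadeh and Etemad (2016) the reverse problem with a customer at every vertex. Etemad and Alizadeh (2018) allowed an arbitrary set of customers. On trees they solved the continuous and the integer model in quadratic time, and in linear time when the costs are uniform. They proposed other networks as the next subject of study.

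The continuous model is polynomially solvable on every network (Fulkerson and Harding 1977). The integer model is closely related to the *most vital edges* problem, in which a given number of edges are deleted to lengthen a shortest path. With arbitrary costs and lengths, that problem is already $\mathcal{NP}$-hard on series-parallel and outerplanar graphs (Baier et al. 2010). With uniform costs, it is polynomial between the terminals of a two-terminal series-parallel graph (see Bazgan et al. 2019), and $\mathcal{NP}$-hard on planar graphs (Fluschnik et al. 2018). If the lengths are uniform too, it is polynomial for bounded treewidth (Dvořák and Knop 2018). The uniform-cost Hamming model is polynomial on rooted trees (Zhang et al. 2021). We know of no earlier description of the networks on which uniform costs remove the hardness.

This paper gives one for minor-closed classes, with parallel edges allowed. A *ladder* is a grid with two rows. We prove the following for the integer, Hamming and deletion models with uniform costs.

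(a) They are $\mathcal{NP}$-hard on ladders (Theorem 2).

(b) On every class that excludes a ladder as a minor, they can be solved in time $2^{2^{\mathcal O((\log|E|)^{1-\delta})}}$, up to a polynomial factor, for some $\delta>0$ (Theorem 1).

(c) Under ETH, every $\delta>0$ is too large for some such class (Theorem 3).

Thus, under ETH, ladders are the only source of $\mathcal{NP}$-hardness, but there is no dichotomy between polynomial and $\mathcal{NP}$-hard classes. Problems of intermediate complexity exist whenever $\mathcal P\ne\mathcal{NP}$, by a diagonal argument (Ladner 1975). Here they arise from a standard network problem by forbidding a single minor.

The algorithm uses the structure theorem of Huynh et al. (2022) for graphs without long ladders. Its main new ingredient is a bound on the number of paths that can be bottlenecks of a dynamic program. In (a), rungs force two paths to be cut at the same places, a device that appears in the selection gadget of Bentert et al. (2022).

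Section 2 states the models and the results we quote. Section 3 develops the algorithm, Sect. 4 proves the lower bounds, and Sect. 5 lists what remains open.

## 2 Problem statement and preliminaries

Let $G=(V,E)$ be a connected undirected graph, possibly with parallel edges. Each edge has a positive rational length $\ell_e$ and a rational bound $\bar p_e\ge0$. We are given a facility $s\in V$, a nonempty customer set $S_c\subseteq V\setminus\{s\}$ and an integer budget $\mathcal B$. All numbers are written in binary. The *reverse selective obnoxious center location problem* (RSOCP) asks to maximize the distance from $s$ to the nearest customer. We study three uniform-cost models.

- **(I)** Each $\ell_e$ is augmented by an integer $p_e$, with $0\le p_e\le\bar p_e$ and $\sum_e p_e\le\mathcal B$.
- **(H)** At most $\mathcal B$ edges are augmented, each by $\bar p_e$.
- **(D)** At most $\mathcal B$ edges are deleted.

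The decision version asks whether a given distance $\lambda>0$ can be reached. We identify all customers into one vertex $t$, discard loops, and call the result the *auxiliary network*. A network belongs to a class if its underlying simple graph does.

Let $\Lambda_d$ be the ladder with $d$ rungs. ETH implies that 3-SAT with $b$ variables cannot be solved in time $2^{o(b)}$ (Impagliazzo and Paturi 2001).

**Definition 1** A graph without edges has *depth* $0$. A graph has depth at most $j\ge1$ if each of its blocks has a vertex whose deletion from that block leaves depth at most $j-1$.

Depth does not increase under taking subgraphs, and adding a vertex raises it by at most one. It is the maximum of the depths of the blocks, and it is an upper bound on the treewidth. Up to an additive constant, it is the 2-connected treedepth of Huynh et al. (2022), who proved the following.

**Lemma 1** *A class of graphs excludes some ladder as a minor if and only if it has bounded depth.*

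We bring the three models into a common *level form*. Each edge has a list of positive lengths $\ell_e(0),\ell_e(1),\dots$, and choosing level $j$ costs $j$. Let $N\ge2$ be the total number of entries in the lists. A *route* is a directed path with at least one edge and a level on each edge. Its length is denoted by $|R|$.

**Lemma 2** *For given $\lambda$, each model reduces in polynomial time to a level form on the auxiliary network with $N=\mathcal O(|E|^2)$. In this form, two routes have equal lengths only if they agree up to reversal.*

*Proof* For (H) use the lengths $\ell_e,\ell_e+\bar p_e$, and for (D) use $\ell_e,\ell_e+\lambda$. For (I), round the bounds down to integers. The least cost of reaching $\lambda$ is the minimum of $\sum_e(p_e^++p_e^-)$ subject to $\pi_t-\pi_s\ge\lambda$ and

$$\pi_v-\pi_u-p_e^+\le\ell_e,\qquad \pi_u-\pi_v-p_e^-\le\ell_e,\qquad 0\le p_e^\pm\le\bar p_e\qquad(e=uv),$$

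with real $\pi$ and integer $p^\pm$. This program is feasible if its linear relaxation is, and its matrix is totally unimodular.

We apply the proximity theorem of Cook et al. (1986), whose mixed-integer form is stated in Paat et al. (2020). It says that for a totally unimodular matrix and $\nu$ variables, every optimum of the relaxation is within distance $\nu$, in the maximum norm, of a mixed-integer optimum, if one exists. So only $\mathcal O(|E|)$ consecutive values of each $p_e$ matter. They form the list, and the smallest is charged to the budget in advance.

Finally, scale so that $\lambda$ and all list entries are integers. Number the entries $1,\dots,N$ and add $2^{-i}$ to the $i$th. This does not affect whether a route has length at least $\lambda$. The fractional part of $|R|$ now determines the entries used by $R$. $\square$

## 3 An exact algorithm for networks without long ladders

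Throughout this section, we fix a level form as in Lemma 2 on an auxiliary network of depth at most $h\ge1$. Implied constants depend only on $h$.

### 3.1 Taut routes

A *piece* $(H,Z)$ is a subgraph $H$ with a set $Z$ of vertices, called *ports*. Ports may be isolated in $H$. For $\tau\in\mathbb R^Z$, a *solution* consists of a choice $\sigma$ of levels on $H$ and potentials $\pi$ that extend $\tau$. On each edge $uv$, the difference $|\pi_u-\pi_v|$ must be at most the chosen length. Let $F(\tau)$ be the least cost of a solution, or $\infty$ if there is none.

If $d_\sigma$ denotes distance in $H$ under $\sigma$, then $\sigma$ admits such potentials exactly on the polyhedron

$$P_\sigma=\{\tau:\ \tau_y-\tau_x\le d_\sigma(x,y)\ \text{ for all }x,y\in Z\}.$$

This polyhedron is closed and full-dimensional. For the whole network with ports $s,t$, the value $F(0,\lambda)$ is the least cost of reaching distance $\lambda$.

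**Definition 2** A route is *tight* in a solution if the solution uses its levels and the potential rises by the full length along each of its edges. It is *taut at $\tau$* if $F(\tau)<\infty$ and it is tight in every optimal solution for $\tau$. It is *taut* if it is taut at some $\tau$.

Tautness is hereditary. Let $R$ be taut at $\tau$, and let $\pi$ belong to an optimal solution. Take a piece $(H',Z')$ with $H'\subseteq H$, where $Z'$ contains every vertex of $H'$ that lies in $Z$ or meets an edge of $H$ outside $H'$. Then every subroute of $R$ in $H'$ is taut at $\pi|_{Z'}$. Indeed, any optimal solution of $(H',Z')$ can be substituted into the given one.

The *sign vector* of $\tau$ lists the signs of $\tau_y-\tau_x-d$. Here $(x,y)$ ranges over ordered pairs of distinct ports, and $d$ over the lengths of the taut routes of the piece.

**Lemma 3**

(i) *If the sign vector of $\tau'$ is componentwise at most that of $\tau$, then $F(\tau')\le F(\tau)$.*

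(ii) *Let $R$ run from port $x$ to port $y$, with $\tau_y-\tau_x=|R|$ and $F(\tau)<\infty$. Then $R$ is taut at $\tau$ if and only if $F(\tau')>F(\tau)$ for all $\tau'$ sufficiently near $\tau$ with $\tau'_y-\tau'_x>|R|$.*

(iii) *The value $F(\tau)$ and the set of routes between ports that are taut at $\tau$ depend only on the sign vector.*

*Proof* (i) Assume $F(\tau)<\infty$. Take a small generic $\eta$ such that $\tau+\eta$ lies in an optimal polyhedron for $\tau$. No point of the segment from $\tau+\eta$ to $\tau'+\eta$ then lies on two of the hyperplanes bounding the polyhedra $P_\sigma$.

Suppose that the segment leaves the closed set $\{F\le F(\tau)\}$, first at a point $\rho$. All optimal polyhedra at $\rho$ are left through one hyperplane $\rho_y-\rho_x=d$, so they all have $d_\sigma(x,y)=d$. By Lemma 2 they share their shortest $x$–$y$ route, which is therefore taut. For small $\eta$ we get

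$$\tau_y-\tau_x\le d\le\tau'_y-\tau'_x,$$

with at least one strict inequality. This contradicts the hypothesis. Hence $F(\tau'+\eta)\le F(\tau)$, and we let $\eta\to0$.

(ii) Every $P_\sigma$ that contains a point sufficiently near $\tau$ also contains $\tau$. This proves necessity. If $R$ is not taut at $\tau$, then by Lemma 2 some optimal $\sigma$ has $d_\sigma(x,y)>|R|$. Slightly raise all ports $z$ with $\tau_z-\tau_x<d_\sigma(x,z)$. This raises $y$ but not $x$, and by the triangle inequality we remain in $P_\sigma$.

(iii) The claim about $F$ follows from (i). If $\tau$ and $\tau'$ have equal sign vectors, so do $\tau+\eta$ and $\tau'+\eta$ for all small $\eta$. Now apply (ii). $\square$

For real $m\ge0$, let $\beta(m)$ be the least nonnegative number such that every piece with at most $m$ edges and at most $2h+2$ ports has at most $N^{\beta(m)}$ taut routes. A few more ports make little difference.

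**Lemma 4** *A piece with at most $m$ edges and at most $5h+2$ ports has at most $N^{\mathcal O(\beta(m)+1)}$ taut routes.*

*Proof* Take a rooted tree decomposition of width at most $h$ and assign each edge to a bag containing it. Mark a bag for each port, and close the marked set under least common ancestors. Then $\mathcal O(1)$ bags are marked, and each component of the remaining forest is adjacent to at most two of them. The edges assigned to such a component form a piece whose ports are its at most $2h+2$ vertices in marked bags.

Cut a taut route at the vertices of the marked bags. Each of the $\mathcal O(1)$ subroutes is a single edge or a taut route in one of at most $N$ such pieces. $\square$

### 3.2 Traversals of a chain

A *chain* consists of a vertex set $Z$, distinct vertices $v_0,\dots,v_r\notin Z$, and edge-disjoint subgraphs $L_1,\dots,L_r$, called *links*. The link $L_i$ contains $Z$, $v_{i-1}$ and $v_i$. Outside $Z$ the links are disjoint, except that $L_i$ and $L_{i+1}$ share $v_i$.

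We regard the chain as a piece with ports $Z\cup\{v_0,v_r\}$. A *traversal* is a route from $v_0$ to $v_r$ that avoids $Z$. Any run of consecutive links is again a chain, called a *subchain*.

The following lemma is the heart of the analysis. It frees the port potentials in three stages.

**Lemma 5** *Consider a chain with at most $m$ edges and $|Z|\le5h$. Suppose each link has at most $X_0$ taut traversals, where $X_0\ge N$. For integers $q_1,q_2,q_3\ge2$ and a suitable constant $C_0\ge1$, put*

$$X_k=\big(N^{\beta(m/q_k)}X_{k-1}^{\,q_k}\big)^{C_0}\qquad(k=1,2,3).$$

*Then every subchain has the following properties.*

(i) *If the potentials on $Z$ and at one end are fixed, at most $X_1$ traversals are taut for some potential at the other end.*

(ii) *If the potentials on $Z$ are fixed, at most $X_2$ traversals are taut for some potentials at the ends.*

(iii) *At most $X_3$ traversals are taut.*

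*Proof* For the $k$th statement let $q=q_k$. Cut the subchain greedily into $p\le2q+1$ consecutive *parts*, each of which is a single link or has at most $m/q$ edges. Call parts of the latter kind *light*. By Lemma 4, a light part has at most $W=N^{\mathcal O(\beta(m/q)+1)}$ taut routes.

Once the potentials $\tau$ on $Z$ are fixed, let $\Theta$ consist of the numbers $\tau_a\pm d$, where $a\in Z$ and $d$ is the length of a taut route in a light part. The points of $\Theta$ and the open intervals into which they divide $\mathbb R$ are called *cells*. There are $\mathcal O(pW)$ cells. Write $F_i(x,y)$ for the value function of part $i$ with end potentials $x,y$.

Let part $i$ be light, and let $I,J$ be cells. Lemma 3(i) gives

$$F_i(x',y')\le F_i(x,y)\quad\text{if }(x,y),(x',y')\in I\times J\text{ and }0<y'-x'\le y-x.\tag{1}$$

Moreover,

$$\text{the cells }I,J\text{ and the value of }F_i\text{ determine a taut traversal of part }i.\tag{2}$$

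To see (2), suppose traversals are taut at $(x,y)$ and $(x',y')$, with equal values of $F_i$ and with $y'-x'<y-x$. Move slightly from $(x',y')$ toward $(x,y)$. By (1) the value does not increase, contrary to Lemma 3(ii).

(i) Negating all potentials reverses taut routes, so we may assume that the initial potential $x_0$ is fixed. A taut traversal determines the potentials $x_0<x_1<\dots<x_p$ at the ends of the parts. Sort these traversals into classes according to the costs $F_i(x_{i-1},x_i)$ of all parts and the subroutes in the non-light parts. There are at most $(NX_0)^p$ classes.

Take two traversals in one class, with potentials $x_i$ and $x_i'$. Suppose that, for some light part $i$, the points $x_{i-1},x'_{i-1}$ lie in one cell $I$, while $x_i,x_i'\notin I$. We claim that $x_{i-1}=x'_{i-1}$.

Otherwise, say $x_{i-1}<x'_{i-1}$. Then $x'_{i-1}<x_i$, so (1) gives $F_i(x'_{i-1},x_i)\le F_i(x_{i-1},x_i)$. Combine an optimal solution for the second traversal before part $i$, an optimal solution at $(x'_{i-1},x_i)$ in part $i$, and an optimal solution for the first traversal after part $i$. The result is optimal for the port potentials of the first traversal. That traversal is not tight in it, since $x'_{i-1}\ne x_{i-1}$. This contradiction proves the claim.

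Label a traversal by the last light part $i$ whose end potentials lie in different cells, together with those two cells. Use a special label if there is no such part. Within a class, the label determines $x_{i-1}$ by the claim, and then $x_i$ by (2). For the special label, start from $x_0$ instead.

Each later potential is now determined by its predecessor. In a non-light part the subroute is prescribed. In a light part both ends lie in the same cell, so (2) applies. Thus $x_p-x_0$ is determined, and by Lemma 2 so is the traversal. There are $\mathcal O(p^3W^2)$ labels, which proves (i).

(ii) For a light part $i$, let $T_i$ be the set of pairs $(x,y)$ at which some traversal is taut. By Lemma 3(iii), $T_i$ is a disjoint union of $M=\mathcal O(p^2W^3)$ diagonal intervals of the form

$$\{(x,y)\in I\times J:\ y-x=d\}.$$

By (i), each horizontal or vertical line meets at most $X_1$ of them. A family of intervals that covers no point more than $X_1$ times can be split into $X_1$ families of disjoint intervals. Applying this to both projections splits $T_i$ into at most $X_1^2$ graphs of injective partial maps. Each map is a translation on each of at most $M$ intervals.

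Choose one such map $f_i$ for each light part. For each other part choose a taut traversal, and let $f_i$ be translation by its length. There are at most $X_1^{2p}$ choices. By heredity, every traversal to be counted has length $f_p\circ\dots\circ f_1(x)-x$ for some choice and some $x$.

We count these lengths as one does for interval exchanges. By injectivity, each endpoint of an interval of $f_i$ has at most one preimage under $f_{i-1}\circ\dots\circ f_1$. This gives at most $2pM$ points in total. On each complementary open interval, the full composition is a single translation or is nowhere defined. Each choice therefore yields at most $4pM+1$ lengths, which proves (ii).

(iii) For a light part $i$ and $\tau\in\mathbb R^Z$, let $\mathcal R_i(\tau)$ be the set of traversals that are taut for some end potentials. By (ii), it has at most $X_2$ members. By Lemma 3(iii), it depends only on which sign vectors of the part can be attained by extending $\tau$.

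Eliminate the two end potentials from the conditions defining a sign vector. The resulting conditions compare differences $\tau_a-\tau_b$ with signed sums of at most four lengths of taut routes of the part. Over all light parts, these comparisons have $(pW)^{\mathcal O(1)}$ joint outcomes. Each outcome fixes all the sets $\mathcal R_i(\tau)$, and so leaves at most $X_2^p$ traversals. $\square$

### 3.3 The solution algorithm

We now apply Lemma 5 once for each unit of depth.

**Lemma 6** *We have $\beta(N)\le2^{\mathcal O((\log N)^{1-1/(3h+1)})}$.*

*Proof* Put $J=3h$. Fix $m\ge1$ and integers $q_1,\dots,q_J\ge2$. For a sufficiently large integer constant $C$, define

$$y_0=1,\qquad y_l=C\big(\beta(m/q_l)+q_ly_{l-1}\big)\quad(1\le l\le J).$$

We claim the following for $0\le j\le h$. A piece $(H,Z)$ with at most $m$ edges and at most $5h+2-3j$ ports has at most $N^{y_{3j}}$ taut routes that lie in $H-Z$ and use only blocks of $H-Z$ of depth at most $j$.

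For $j=0$ there are no such routes. For $j\ge1$, fix the two ends of the route, in at most $4N^2$ ways. They determine the blocks $B_1,\dots,B_r$ of $H-Z$ that it crosses, and the vertices $v_0,\dots,v_r$ at which it enters and leaves them.

After the edges of these blocks are removed, each component of $H-Z$ contains at most one of their vertices. Attach the component, with its edges to $Z$, to a block containing that vertex. Attach everything else to $B_1$. This turns $H$ into a chain, and by heredity our route is a taut traversal.

Choose $a_i\in B_i$ such that $B_i-a_i$ has depth at most $j-1$. A taut traversal of the $i$th link lies in $B_i$, and it remains taut when $a_i$ is made a port. It consists of at most four single edges and at most two routes covered by the claim for $j-1$. So Lemma 5 applies with $X_0=N^{\mathcal O(y_{3j-3})}$ and the parameters $q_{3j-2},q_{3j-1},q_{3j}$. Its part (iii) proves the claim.

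An arbitrary taut route in a piece with at most $2h+2$ ports splits into $\mathcal O(1)$ single edges and $\mathcal O(1)$ routes covered by the claim for $j=h$. Hence $\beta(m)\le Cy_J$. With $Q_l=q_{l+1}\cdots q_J$ and $Q_J=1$, this gives

$$\beta(m)\le C^{J+1}\Big(Q_0+\sum_{l=1}^JQ_l\,\beta(m/q_l)\Big).\tag{3}$$

Let $a\ge1$ be an integer and put $c=2JC^{J+1}$. For $l=J,\dots,1$ in turn, choose $q_l=(cQ_l)^a$. Then $cQ_0=c^{(a+1)^J}$.

We show by induction on $\lfloor m\rfloor$ that $\beta(m)\le cQ_0m^{1/a}$. For $m<1$ we have $\beta(m)=0$. For $m\ge1$, inequality (3) yields

$$\beta(m)\le C^{J+1}Q_0\big(1+Jm^{1/a}\big)\le cQ_0m^{1/a}.$$

Now take $m=N$ and $a=\lceil(\log N)^{1/(J+1)}\rceil$. $\square$

The algorithm does not have to find the taut routes. It only discards superfluous hyperplanes from a dynamic program. A value function is stored as a list of polyhedra with values, and it is the pointwise minimum over the list.

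**Algorithm 1** (decides whether distance $\lambda$ can be reached)

- *Step 1* Construct the level form of Lemma 2.
- *Step 2* Compute a rooted tree decomposition of width at most $h$ (Bodlaender 1996), and add $s,t$ to every bag. Refine it so that each node introduces a vertex or an edge, forgets a vertex, or joins two children. The piece of a node consists of the edges introduced at or below it, with its bag as ports.
- *Step 3* Process the nodes upward. To add two functions, intersect their polyhedra in pairs and add the values. To forget a vertex, project the polyhedra.
- *Step 4* After each operation, form the arrangement of all bounding hyperplanes and evaluate the function on its open cells. Keep only the hyperplanes that separate two adjacent cells with different values. Store the closures of the cells of this smaller arrangement, with their values.
- *Step 5* At the root, whose bag is $\{s,t\}$, compare $F(0,\lambda)$ with the remaining budget.

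Step 4 preserves the function. Since the $P_\sigma$ are closed and full-dimensional, $F(\tau)$ is the least value on an open cell whose closure contains $\tau$. By Lemma 3(iii), each retained hyperplane has the form $\tau_y-\tau_x=d$, where $d$ is the length of a taut route.

There are at most $h+3\le2h+2$ ports. Every operation therefore takes place in bounded dimension, on $N^{\mathcal O(\beta(N)+1)}$ polyhedra with coefficients of polynomial size. A modification attaining $F(0,\lambda)$ is recovered by backtracking. Binary search on $\lambda$ finds the optimum.

The auxiliary network has depth at most one more than $G$. Lemmas 1 and 6 now give our first result.

**Theorem 1** *For every $d$ there is a $\delta>0$ such that models (I), (H) and (D) can be solved on networks without a $\Lambda_d$ minor in time*

$$2^{2^{\mathcal O((\log|E|)^{1-\delta})}}$$

*times a polynomial in the input size. On networks of depth at most $h$, one may take $\delta=1/(3h+4)$.*

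## 4 Lower bounds for the uniform-cost models

Our instances have one customer $t$. They are described by *fixed* and *removable* edges of nonnegative rational length, and the question is whether removing at most $\mathcal B$ removable edges gives distance at least $\lambda$.

Such an instance can be written in each model without changing its underlying simple graph. Scale the lengths and $\lambda$ to integers, add $1/|V|$ to every length, and divide the lengths and the target by $\lambda$. In (I) and (H), give removable edges the bound $1$ and fixed edges the bound $0$. In (D), replace each fixed edge by $\mathcal B+1$ parallel copies.

### 4.1 Ladders

It is $\mathcal{NP}$-complete to decide whether positive integers $a_1,\dots,a_{2r}$ with sum $2A$ include exactly $r$ numbers with sum $A$ (Garey and Johnson 1979).

Take a ladder with rails $u_0,\dots,u_{2r}$ and $w_0,\dots,w_{2r}$. Every rung is fixed and has length $A$. At position $i$, each rail has a removable edge of length $0$ in parallel with a fixed edge. The fixed edge $u_{i-1}u_i$ has length $4A+a_i$, and the fixed edge $w_{i-1}w_i$ has length $4A-a_i$. Put

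$$s=u_0,\qquad t=u_{2r},\qquad\mathcal B=2r,\qquad\lambda=4Ar+A.$$

Given a solution of the partition problem, remove both edges at its $r$ positions. Let $n_i$ be the number of chosen positions up to $i$, and let $S_i$ be the sum of their numbers. The potentials

$$\pi(u_i)=4An_i+S_i,\qquad\pi(w_i)=4An_i+A-S_i$$

respect all remaining edges. So the distance is at least $\lambda$.

Conversely, suppose that distance $\lambda$ is reached. Consider an $s$–$t$ path that runs from left to right and uses at most two rungs. If it passes at most $r-1$ removed edges, its length is at most $4A(r-1)+2A+2A<\lambda$. Hence each rail loses exactly $r$ edges.

Suppose the rails have lost different numbers of edges up to some position. Follow the rail with fewer losses to that position, and the other rail afterward. This path passes at most $r-1$ removed edges, which is impossible. So both rails lose the same positions. If their numbers have sum $S$, the two rails give $4Ar+S\ge\lambda$ and $4Ar-S+2A\ge\lambda$. Thus $S=A$.

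**Theorem 2** *The decision versions of (I), (H) and (D) are $\mathcal{NP}$-complete on ladders with parallel edges, even with one customer.*

In model (H), each parallel pair can be replaced by a single edge. In model (I), subdividing the fixed rail edges gives $\mathcal{NP}$-completeness on simple outerplanar graphs.

### 4.2 Networks without long ladders

We shall store an entire truth assignment in one potential and read its bits by small subnetworks. It is convenient to work with systems of constraints on real variables.

An *atom* is an inequality $x\le c$, $x\ge c$ or $|x-y|\le c$, where $c$ is an integer and $c\ge0$ in the last case. A *clause* is a disjunction of at most three conjunctions, each of at most three atoms. Note that $x=y$ takes one atom and $x=c$ takes two.

**Lemma 7** *A system of clauses can be converted in polynomial time into an equivalent instance. Its vertices are $s$, $t$, the variables, and a bounded number of private vertices for each clause. Every edge meets $s$ or $t$, or joins a private vertex of a clause to another private vertex or a variable of that clause.*

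*Proof* Replace $A\vee B\vee C$ by the three clauses

$$A\vee(w\ge1),\qquad B\vee(w=w'),\qquad C\vee(w'\le0),$$

with new variables $w,w'$. By repetition, every clause becomes $A_0\vee A_1$ with exactly three atoms on each side. Replace each atom $x\le c$ or $x\ge c$ by $x=g$, where the new variable $g$ obeys that bound unconditionally. All new variables are private to the original clause.

A satisfiable system has a solution bounded in absolute value by the sum of the absolute values of its constants. After scaling, we may therefore restrict the variables to $[-1,1]$ and assume that all constants have absolute value less than $1$.

Put $\lambda=10$. This distance is reached exactly when the remaining edges admit potentials with $\pi_s=-5$ and $\pi_t=5$. Join each variable to $s$ and $t$ by fixed edges of length $6$. Impose $g\le c$ by a fixed edge $sg$ of length $5+c$, and $g\ge c$ by a fixed edge $gt$ of length $5-c$.

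For a clause $A_0\vee A_1$, add the following.

- Two vertices $w_0,w_1$, joined by a fixed edge of length $3$.
- Two bundles of seven removable edges of length $2$, one between $w_0$ and $t$, and one between $s$ and $w_1$.
- For each atom $|x-y|\le c$ of $A_i$, a *middle vertex*. It is joined to $w_i$ by a fixed edge of length $1$, and to $x$ and $y$ by removable edges of length $c/2$.

The budget is $13$ times the number of clauses.

At least one bundle must be removed completely, since otherwise $\pi(w_0)\ge3$ and $\pi(w_1)\le-3$. Removing both costs $14$. Suppose only the bundle at $s$ is removed completely. Then $\pi(w_0)\ge3$, so the middle vertices of $A_0$ have potential at least $2$, and their six removable edges must go. The other case is symmetric. So each clause costs at least $13$. Within the budget it costs exactly $13$, and all edges of one of its conjunctions survive. That conjunction is then satisfied by the potentials.

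Conversely, suppose $A_1$ holds. Put $w_0$ and the middle vertices of $A_0$ at potential $3$, put $w_1$ at $0$, and put each middle vertex of $A_1$ halfway between its two variables. Remove the bundle at $s$ and the six edges of $A_0$. If $A_0$ holds, proceed symmetrically. $\square$

We now build three kinds of systems. Each has some named variables and otherwise private ones. To *enforce* a condition means that the projection of the solution set onto the named variables is exactly the set defined by that condition. Write $b=2^i$.

- A *comb of order $i$* enforces that $x$ belongs to a prescribed arithmetic progression of at most $2^b$ integers.
- A *dial of order $i$* enforces $z\in\{0,\dots,2^b-1\}$ and $|u-v|\le\alpha+\gamma z$. Here $\alpha,\gamma$ are prescribed integers for which the right side is nonnegative on this range.
- A *reader* extracts a digit $z'$ from a number $z$.

A comb or dial of order $0$ is a single clause.

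*Readers.* Let $W\ge1$ be an integer, let $P=2^{w}W$ with $w=2^i$, and let $K$ be a multiple of $P$. The reader enforces $0\le z\le K-1$, $z'\in\{0,\dots,2^w-1\}$ and

$$z\in P\mathbb Z+[\,z'W,\ z'W+W-1\,].\tag{4}$$

For $\iota=0,1,2$, use combs with $K/P$ terms to confine new variables $g_\iota$ and $g'_\iota$ to the progressions of step $3P$ that start at $\iota P$ and $(\iota+1)P$, respectively. Add the bounds on $z$, the clause

$$\bigvee_{\iota=0}^2(u=g_\iota\ \wedge\ u'=g'_\iota),$$

and two dials of order $i$ that enforce

$$|u-z|\le(z'+1)W-1,\qquad|u'-z|\le P-z'W.$$

Then $u\in P\mathbb Z$, $u'-u\equiv P\pmod{3P}$ and $|u'-u|<2P$. Hence $u'=u+P$, and (4) follows. Conversely, any $z,z'$ as specified extend to a solution with $u=P\lfloor z/P\rfloor$.

*Combs.* A reader with $W=1$, $w=b$ and $K=2^{2b}$ confines $z$ to $\{0,\dots,2^{2b}-1\}$. Adding a bound and applying an affine map to all variables gives any comb of order $i+1$. It uses six combs and two dials, all of order $i$.

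*Dials.* Choose $j\le i$ and put $w=2^{i-j}$. For $0\le\kappa<2^j$, use a reader with $W_\kappa=2^{w\kappa}$ and $K=2^b$ to extract $z_\kappa$ from $z$. Together these readers force $z$ to be an integer with digits $z_\kappa$ in base $2^w$.

Join $u=v_0,v_1,\dots,v_{2^j}=v$ by dials of order $i-j$ that enforce

$$|v_\kappa-v_{\kappa+1}|\le\alpha_\kappa+\gamma W_\kappa z_\kappa.$$

Choose the $\alpha_\kappa$ with sum $\alpha$ so that all right sides are nonnegative. This is possible because the minimum of $\alpha+\gamma z$ is the sum of $\alpha$ and the minima of the terms $\gamma W_\kappa z_\kappa$. The result is a dial of order $i$. It uses $3\cdot2^j$ dials of order $i-j$ and $6\cdot2^j$ combs of order $i$.

It remains to choose $j$ so that the systems are small while dials are nested only boundedly often.

**Theorem 3** *For every integer $k\ge1$, a 3-CNF formula with $b$ variables can be converted in time $2^{\mathcal O((\log b)^{1+1/k})}$ into an equivalent instance of (I), (H) or (D), with one customer, on a network of depth $\mathcal O(k)$. Consequently, under ETH, none of these models can be solved on such networks in time*

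$$2^{2^{o((\log|E|)^{k/(k+1)})}}$$

*times a polynomial in the input size.*

*Proof* Assume $b=2^I$ and put $\rho=\lceil I^{1/k}\rceil$. We give each dial a *rank*. Dials of order $0$ are single clauses, whatever their rank. A dial of rank $l\in\{1,\dots,k\}$ and order $1\le i\le I$ is built with

$$j=\min\{i,\rho^{k-l+1}\}$$

from dials of rank $l-1$. For $l=1$ we have $j=i$, so rank $0$ is needed only for order $0$. Combs use dials of rank $k$.

Let $T_i$ and $D_{l,i}$ be the numbers of clauses in a comb and a dial. For an absolute constant $c\ge1$, we have $T_0,D_{l,0}\le c$ and

$$T_{i+1}\le c(D_{k,i}+T_i),\qquad D_{l,i}\le c\,2^j(D_{l-1,i-j}+T_i).$$

Put $\mu=(2c)^{k+1}2^\rho$. Induction on $i$, and on $l$ for fixed $i$, gives

$$T_i\le c\mu^i,\qquad D_{l,i}\le(2c)^l\,2^{\rho^{k-l+1}}c\mu^i.$$

Indeed, if $j=i$, the smaller dials have size at most $c$. Otherwise $j=\rho^{k-l+1}$, and their size is at most

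$$(2c)^{l-1}2^{\rho j}c\mu^{i-j}\le(2c)^{l-1}c\mu^i.$$

Both bounds follow by substitution. Thus $T_I=2^{\mathcal O(I^{1+1/k})}$. All constants in these systems have polynomially many bits in $b$.

Now take one variable $z$. For each occurrence of a literal in the formula, attach a separate reader with $w=1$ and $K=2^b$ that extracts the corresponding bit of $\lfloor z\rfloor$. For each clause of the formula, require one of its extracted bits to have the correct value. This system is satisfiable exactly when the formula is. We may assume that there are $\mathcal O(b^3)$ clauses, so Lemma 7 gives an instance within the stated time.

To bound the depth, delete $s$ and $t$. Each comb then meets the rest of the graph only in its named variable. So it suffices to consider the top-level system and each comb separately, with the private vertices of their subcombs removed.

Consider a dial of rank $l$ in such a graph. After its variable $z$ is deleted, each of its blocks lies in one digit segment, between some $v_\kappa$ and $v_{\kappa+1}$. Deleting a bounded number of further vertices from that segment leaves only the private vertices of three dials of rank $l-1$. By induction, a dial of rank $l$ has depth $\mathcal O(l+1)$.

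A comb consists of a bounded number of vertices and two dials of rank $k$. The top-level system falls into components of bounded size when $z$ is deleted. The whole network therefore has depth $\mathcal O(k)$.

Finally, $(\log|E|)^{k/(k+1)}=\mathcal O(\log b)$ for fixed $k$. An algorithm with the stated running time would solve 3-SAT in time $2^{b^{o(1)}}$. $\square$

The running time in Theorem 1 is $2^{n^{o(1)}}$ for input size $n$, and this form is preserved by polynomial reductions. Combining Theorems 1–3 with Lemma 1 gives the classification.

**Theorem 4** *Assume ETH, and allow parallel edges. For each of the models (I), (H) and (D), the following hold.*

(i) *The decision problem is $\mathcal{NP}$-hard on a minor-closed class if and only if the class contains all ladders.*

(ii) *For every sufficiently large $d$, the problem on graphs without a $\Lambda_d$ minor is neither $\mathcal{NP}$-hard nor solvable in quasi-polynomial time.*

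(iii) *No single $\delta>0$ works in Theorem 1 for all $d$. On networks of depth at most $h$, the supremum of the admissible values of $\delta$ is $\Theta(1/h)$ as $h\to\infty$.*

## 5 Concluding remarks

Theorem 1 also holds for any number of established facilities, with a slightly smaller $\delta$. Identifying them into one vertex raises the depth by at most one.

We have not determined which ladder-free classes admit polynomial algorithms. By Theorem 4(ii), under ETH, not all of them do.

For models (I) and (D), the hardness half of Theorem 4(i) uses parallel edges. If the network must be a simple member of the class, Theorem 1 remains valid. In that setting, the classification of the classes that contain all ladders is open.
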